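# The Limits of Recognizing Totally Unimodular Stochastic Programs

Claude

*Autonomous unpublished manuscript*

Kong, Schaefer and Ahmed gave sufficient conditions for the extensive form of a two-stage stochastic program to be totally unimodular. We study how far such conditions can be improved when the distribution is given compactly, so that there are exponentially many scenarios. If the matrix entries are independent, we show that total unimodularity can be decided exactly in polynomial time. We then prove a matching lower bound. Suppose that each random entry is either zero or a known nominal value, and that the entries are drawn in independent groups with a fixed common support. Whenever this support is not a Cartesian product, recognition is coNP-complete. This holds even with two first-stage variables, a fixed technology matrix, and a network matrix in every scenario. For such distributions, no efficiently verifiable sufficient condition is also necessary, unless NP = coNP.

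Key words: Stochastic Integer Programming; Total Unimodularity; Computational Complexity

---

## 1. Introduction

A two-stage stochastic integer program with $K$ scenarios has the extensive form

$$\min\; c^Tx+\sum_{k=1}^K p^k(d^k)^Ty^k \tag{1}$$

subject to

$$T^kx+W^ky^k\ge h^k,\quad x\in\mathbb Z_+^{n_1},\quad y^k\in\mathbb Z_+^{n_2},\quad 1\le k\le K. \tag{2}$$

We assume $n_1\ge1$, and we call the $m\times(n_1+n_2)$ matrix $(T^k|W^k)$ a *scenario matrix*. Different scenarios may have equal matrices. The constraint matrix of (2) is

$$B=\begin{pmatrix}T^1&W^1&&\\ \vdots&&\ddots&\\ T^K&&&W^K\end{pmatrix}. \tag{3}$$

All entries are assumed to lie in $\{0,\pm1\}$. By the theorem of Hoffman and Kruskal [8], the linear relaxation of (2) is integral for every integer right-hand side exactly when $B$ is totally unimodular (TU). Kong, Schaefer and Ahmed [10] gave sufficient conditions for this property. We ask whether their conditions can be improved to an efficient test that is also necessary.

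When the scenarios are listed one by one, the general recognition algorithm for TU matrices settles the question [13, 17]. Distributions are often specified instead through independent entries or independent groups of entries, as in the SMPS input format [1]. The matrix $B$ is then exponentially larger than the input.

We model such distributions as follows. Fix a nonempty set $S\subseteq\{0,1\}^t$. An *$S$-program* is given by a nominal matrix $(T|W)$ and $n$ disjoint ordered groups, each consisting of $t$ nonzero entries. A scenario selects one element of $S$ for each group and multiplies the entries of the group by its coordinates. Thus $K=|S|^n$. For example, $S=\{0,1\}$ describes entries that fail independently, and $S=\{00,11\}$ describes pairs of entries that fail together. The probabilities do not affect $B$.

The conditions in Theorems 5 and 6 of [10] can be checked in polynomial time for every $S$ (Corollary 2). Our main result, Theorem 6, determines when an exact test can be equally efficient.

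- If $S$ is a Cartesian product, total unimodularity of $B$ can be decided in polynomial time. The algorithm allows arbitrary independent $\{0,\pm1\}$ entries in both $T$ and $W$.
- For every other $S$, the problem is coNP-complete. This remains true when $T$ consists of two fixed unit columns and every scenario matrix is a network matrix.

In the hard instances each scenario is TU by itself, so the difficulty lies entirely in the interaction between scenarios.

Sun, Shylo and Schaefer [15] gave sufficient conditions for multistage programs. The closest recognition results that we know concern a single matrix. Yannakakis [18] and Conforti and Rao [2] recognized the restricted unimodular matrices, which stay TU when any set of entries is replaced by zeros. Strongly unimodular matrices, which are TU and stay TU when any one entry is replaced by zero, were treated in [2, 4]. Our Theorem 3 lets each entry have its own range, and so covers both recognition problems. By contrast, testing whether all matrices in an interval are nonsingular is NP-hard [11]. We know of no earlier exact algorithm or lower bound for recognizing total unimodularity of a compactly described extensive form.

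Section 2 treats sets of matrices. Section 3 gives the algorithm for independent entries, and Section 4 proves the lower bound. Section 5 concludes.

## 2. Total Unimodularity of Sets of Matrices

We use two classical results. Both can be found in [12], as can the basic facts about network matrices used later.

**Theorem 1** *(Seymour [13], Truemper [17]) Whether an explicitly given matrix is TU can be decided in polynomial time.*

**Theorem 2** *(Heller [7]) A TU matrix with $n$ columns has at most $n^2+n+1$ distinct rows.*

The support of a random matrix with independent entries has the following form.

**Definition 1** *A* box *is a set of matrices $\mathcal A=\{A: a_{ij}\in D_{ij}\text{ for all }i,j\}$, where each $D_{ij}$ is a nonempty subset of $\{0,\pm1\}$.*

Given a box, let $A^0$ have entries $\min D_{ij}$. Form a list $(i_1,j_1),\dots,(i_f,j_f)$ in which position $(i,j)$ appears $\max D_{ij}-\min D_{ij}$ times. Let column $e$ of $U$ be the $i_e$-th unit column, and let row $e$ of $V$ be the $j_e$-th unit row. Put

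$$\hat A=\begin{pmatrix}A^0&U\\ V&-I_f\end{pmatrix}. \tag{4}$$

Writing entrywise uncertainty in this factored form is a standard device for interval matrices; see, for example, [3]. For total unimodularity it reduces the whole box to one matrix.

**Theorem 3** *Every member of $\mathcal A$ is TU if and only if $\hat A$ is TU.*

Proof: For $E\subseteq\{1,\dots,f\}$, let $U_E$ and $V_E$ consist of the columns of $U$ and the rows of $V$ indexed by $E$. Let $A^E=A^0+U_EV_E$. The matrices $A^E$ are exactly the integer matrices with $\min D_{ij}\le a_{ij}\le\max D_{ij}$. A minor is affine in each entry, so its extreme values over these matrices are attained at members of $\mathcal A$. Hence all members of $\mathcal A$ are TU if and only if all $A^E$ are TU.

Consider a square submatrix of $\hat A$ that uses the set $E_1$ of added rows and the set $E_2$ of added columns. Let $E=E_1\cap E_2$, and take the Schur complement of the block $-I$ indexed by $E$. Up to sign, the determinant equals a minor of

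$$\begin{pmatrix}A^E&U_{E_2\setminus E}\\ V_{E_1\setminus E}&0\end{pmatrix}.$$

This matrix arises from $A^E$ by appending unit columns and unit rows, so it is TU whenever $A^E$ is. Conversely, the choice $E_1=E_2=E$ produces every minor of $A^E$, up to sign. □

**Corollary 1** *In polynomial time one can find a member of a given box that is not TU, or conclude that none exists.*

Proof: Apply Theorems 1 and 3. If such a member exists, fix the entries one at a time, always choosing a value for which the smaller box still contains one. □

We next examine the sets of matrices used in [10]. For $v\in\{\pm1\}^m$, a matrix is $TU(v)$ if every subset of its columns can be signed so that the sum in each row $i$ lies in $\{0,-v_i\}$. Theorem 5 of [10] assumes that $T$ is fixed and that $T,W^1,\dots,W^K$ are all $TU(v)$ for one such $v$. Theorem 6 of [10] assumes that the $T^k$, placed one below another, form a TU matrix, and that each $W^k$ is $TU(v)$ for every $v$. (The latter theorem also allows zeros in $v$, which adds no further requirement.)

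**Proposition 1** *Let $v\in\{\pm1\}^m$. A matrix is $TU(v)$ if and only if each column agrees with $v$ or $-v$ on its support, and any two column supports are nested or disjoint.*

Proof: After negating rows we may assume $v=-\mathbf 1$, so that the sums must lie in $\{0,1\}$. One-column subsets give the first condition, and after negating columns we may assume that the matrix is $0/1$.

Suppose two supports meet and are not nested. Each has a row outside the other, which forces both signs to be positive. A common row then has sum 2.

Conversely, arrange any set of nonzero columns in a forest by inclusion of supports, with equal supports placed in a chain. Give the roots a positive sign and alternate signs with depth. Every row sum is then 0 or 1. □

**Corollary 2** *For every $S$, the hypotheses of Theorems 5 and 6 of [10] can be tested for $S$-programs in polynomial time.*

Proof: The joint support of any six entries can be listed from the groups. A failure of the nesting condition involves two columns and three rows, so it can be detected. The sign condition is a system of equations $v_iv_{i'}=a_{ij}a_{i'j}$, one for each attainable pair of nonzero values in a column. Such a system is solved by propagating signs. This deals with Theorem 5 of [10].

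By Proposition 1, a matrix is $TU(v)$ for all $v$ exactly when each column has at most one nonzero entry. This is a condition on pairs of entries. The realizations of one row of $T$ form a product of projections of $S$, so they can be counted. If some row has more than $n_1^2+n_1+1$ realizations, reject by Theorem 2. Otherwise list them all and apply Theorem 1. □

## 3. Stochastic Programs with Independent Entries

Theorem 3 tests each scenario matrix by itself. To test $B$, we eliminate the second-stage columns.

**Definition 2** *Let $(T|W)$ be a scenario matrix, and let $W_{RJ}$ be a nonsingular square submatrix of $W$, possibly empty, with row set $R$ and column set $J$. For $i\notin R$, the vector*

$$T_i-W_{iJ}W_{RJ}^{-1}T_R\in\mathbb R^{n_1} \tag{5}$$

*is a* reduced row *of the scenario. A* stack *is a matrix obtained by choosing some distinct scenarios, one pair $(R_k,J_k)$ for each of them, and the reduced rows of each for a set $I_k$ of indices outside $R_k$.*

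**Proposition 2** *Suppose that every $W^k$ is TU. Then $B$ is TU if and only if every stack is TU. It suffices to consider stacks with at most $n_1$ rows.*

Proof: Take a stack and a set $J_0$ of $\sum_k|I_k|$ first-stage columns. The rows $R_k\cup I_k$ of the chosen scenarios, together with the columns $J_0$ and $J_k$, define a square submatrix of $B$. Since $\det W^k_{R_kJ_k}=\pm1$, Schur's formula shows that its determinant equals, up to sign, the minor of the stack on the columns $J_0$. Deleting rows from a stack leaves a stack. Hence every minor of a stack is a minor of $B$, up to sign.

Conversely, consider a nonsingular square submatrix of $B$, and let $J_k$ be its columns from $W^k$. These columns are independent and vanish outside scenario $k$. The selected rows of that scenario therefore contain a set $R_k$ with $W^k_{R_kJ_k}$ nonsingular. So the submatrix has the form just described.

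The last assertion holds because a stack has $n_1$ columns. □

**Corollary 3** *If $B$ is not TU, then the extensive form of some set of at most $n_1$ scenarios is not TU.*

It is tempting to apply Theorem 3 to an extensive form with $n_1$ scenario matrices, each ranging freely over the box. That test lets a realization occur several times, and repetition can change the answer.

**Example 1** *Let $T=I_3$ and*

$$W=\begin{pmatrix}1&0&1\\1&1&1\\0&1&1\end{pmatrix}.$$

*The matrix $(T|W)$ is an interval matrix, hence TU. For $i=3$, the choices $(R,J)=(\{1\},\{3\})$ and $(R,J)=(\{1,2\},\{1,2\})$ give the reduced rows $(-1,0,1)$ and $(1,-1,1)$. Their minor on columns 1 and 3 is $-2$. So $B$ is TU with one copy of this scenario, and is not TU with two.*

Example 1 also shows that Corollary 5 in the preprint version of [10], according to which $T=I$ and a fixed TU matrix $W$ suffice, does not hold.

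The next theorem handles repetitions exactly. It allows a list of boxes, which covers entries that are independent given a state with $q$ values. Listing a box several times accounts for scenarios that differ only in costs or right-hand sides.

**Theorem 4** *Let $\mathcal A_1,\dots,\mathcal A_q$ be boxes of $m\times(n_1+n_2)$ matrices. Let the scenarios be all pairs $(\kappa,A)$ with $A\in\mathcal A_\kappa$, where $A$ is the scenario matrix. Whether $B$ is TU can be decided in time polynomial in $q$, $m$, $n_1$ and $n_2$.*

Proof: First use Corollary 1 to check that all scenario matrices are TU, and reject if one is not.

The algorithm maintains a set $Z$ of scenarios, initially empty, and a partition of the other scenarios into sub-boxes of the $\mathcal A_\kappa$. When a scenario is moved to $Z$, classify the remaining members of its sub-box by the first entry in which they differ from it. This gives at most $m(n_1+n_2)$ new sub-boxes.

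Let $\rho=n_1(n_1^2+n_1+1)$. A round consists of three steps.

1. Form an extensive form with one block for each scenario in $Z$, and $n_1$ *free blocks* for each sub-box of the partition. Each free block ranges over its sub-box independently of the others. The resulting set of matrices is itself a box $\mathcal B$.
2. If every member of $\mathcal B$ is TU, accept. Otherwise find a member that is not TU, using Corollary 1.
3. Delete free blocks from this member, one at a time, as long as it stays non-TU. If no free block remains, reject. Otherwise add the scenarios of the remaining free blocks to $Z$.

If $\rho+1$ rounds are completed, reject.

By Corollary 3, at most $n_1$ free blocks survive Step 3. Hence $|Z|\le n_1(\rho+1)$ throughout, and the running time is polynomial.

The extensive form of any set of at most $n_1$ scenarios is a submatrix of a member of $\mathcal B$. So acceptance in Step 2 is correct by Corollary 3. Rejection in Step 3 is correct because the remaining matrix is a submatrix of $B$.

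It remains to show that at most $\rho$ rounds are completed when $B$ is TU. At the start of a round, call a vector *saturated* if it is a reduced row of at least $n_1$ scenarios in $Z$. By Proposition 2, the matrix left in Step 3 has a non-TU stack with at most $n_1$ rows.

Suppose that every row of this stack supplied by a free block is saturated. Reassign these rows one at a time, each to a scenario of $Z$ that has it as a reduced row and supplies no other row of the stack. This is possible because there are at most $n_1-1$ other rows. The result is a non-TU stack of $B$, a contradiction.

So in each completed round $\tau$ we can choose an unsaturated vector $g_\tau$ that is a reduced row of a scenario $k_\tau$ added to $Z$ in that round. A vector becomes saturated after it has been chosen $n_1$ times. The scenarios $k_\tau$ are distinct, so the vectors $g_\tau$ form a stack of $B$, which is TU. By Theorem 2 they take at most $n_1^2+n_1+1$ values. Hence there are at most $\rho$ completed rounds. □

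## 4. Stochastic Programs with Dependent Entries

We first relate total unimodularity of $B$ to disjoint paths. Let $F$ be a tree with oriented edges, containing arcs $(l_1,l_2)$ and $(l_3,l_4)$ on four distinct vertices. Rows are indexed by the arcs of $F$. The *column of an arc* $(u,u')$ is the signed incidence vector of the path from $u$ to $u'$ in $F$. A matrix of such columns is a network matrix, and is TU.

For each scenario $k$, let $G^k$ be a digraph on the vertices of $F$. Assume that it contains $F$, an arc joining $l_2$ and $l_3$, and an arc joining $l_1$ and $l_4$. Let $T$ consist of the unit columns of $(l_1,l_2)$ and $(l_3,l_4)$. Let $W^k$ consist of the columns of the arcs of $G^k$ outside $F$.

From now on, paths ignore orientation. We call $G^k$ *crossed* if it has a path from $l_1$ to $l_3$ and a path from $l_2$ to $l_4$ with no common vertex.

**Proposition 3** *If no $G^k$ is crossed, then $B$ is TU. If $K\ge2$ and some $G^k$ is crossed, then $B$ is not TU.*

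Proof: Fix a scenario and drop its index. The submatrix $W_{RJ}$ is nonsingular exactly when $F'=(F\setminus R)\cup J$ is a spanning tree. The reduced row (5) equals $\lambda T$, where $\lambda_i=1$, $\lambda_R=-W_{iJ}W_{RJ}^{-1}$, and $\lambda$ is zero elsewhere.

Choose vertex potentials $\pi$ with $\lambda_{(u,u')}=\pi(u')-\pi(u)$ on the arcs of $F$. The product of $\lambda$ with the column of any arc $(u,u')$ is then $\pi(u')-\pi(u)$. This difference is 1 on the arc $i$, and 0 on all other arcs of $F'$. Up to a constant, $\pi$ is therefore the indicator of one component of $F'-i$. The reduced row is

$$\big(\pi(l_2)-\pi(l_1),\ \pi(l_4)-\pi(l_3)\big)\in\{0,\pm1\}^2 .$$

If this vector is $\pm(1,1)$, one component contains $l_1,l_3$ and the other contains $l_2,l_4$, so the graph is crossed. A two-column $\{0,\pm1\}$ matrix with no row $\pm(1,1)$ is TU. The first assertion now follows from Proposition 2.

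In a crossed graph, extend the two paths and the arc $i=(l_1,l_2)$ to a spanning tree $F'$. The choice $R=F\setminus F'$, $J=F'\setminus F$ gives the reduced row $(1,1)$. In any other scenario, the same argument with the one-edge paths $l_1l_4$ and $l_2l_3$ gives $(1,-1)$. These two rows form a stack with determinant $-2$. □

We now build graphs in which being crossed encodes a formula. The construction uses planarity and three-vertex cuts, which are the classical obstructions to two disjoint paths [14, 16]. A related link between planarity and the relative signs of two arcs appears in [6].

A *layer* has twenty vertices $l_j,r_j,a_j,b_j,w_j$, $1\le j\le4$. It consists of the six paths in Table 1, drawn from left to right and one below another, and the listed edges between consecutive paths. These edges are listed from left to right and do not cross, so the drawing is planar.

Table 1: A layer with all switches open

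| Path | Vertices | Edges to the next path |
|---|---|---|
| $P_1$ | $l_1,a_1,r_1$ | $l_1l_2,\ a_1w_1,\ a_1b_1,\ r_1r_2$ |
| $P_2$ | $l_2,w_1,b_1,r_2$ | $w_1a_2$ |
| $P_3$ | $l_2,a_2,r_2$ | $l_2l_3,\ a_2w_2,\ a_2b_2,\ r_2r_3$ |
| $P_4$ | $l_3,w_2,b_2,r_3$ | none |
| $P_5$ | $l_3,a_3,w_4,b_4,r_3$ | $l_3l_4,\ a_3b_3,\ a_3w_3,\ w_4a_4,\ b_4a_4,\ r_3r_4$ |
| $P_6$ | $l_4,b_3,w_3,a_4,r_4$ | |

The edge $w_jb_j$ is *switch* $j$ in its *open* position. To *close* the switch, replace this edge by a second copy of $w_ja_j$. A layer is *passable* if switch 1 is open, or switch 2 is open, or switches 3 and 4 are both open.

To form the graph $G$, place $L$ layers side by side. Join each $r_j$ to the vertex $l_j$ of the next layer. Add the edge $l_1l_4$ in the first layer, and the edges $r_1r_3$ and $r_2r_4$ in the last layer. The four vertices in the definition of a crossed graph are $l_1,\dots,l_4$ of the first layer.

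**Proposition 4** *The graph $G$ is crossed if and only if every layer is passable.*

Proof: "⇐": Let $Q$ be the path $l_4,b_3,a_3,w_3,a_4,r_4$, which uses no switch. A passable layer contains four disjoint paths joining $l_j$ to $r_j$:

- if switch 1 is open, take $P_1$, $P_2$, the path $l_3,w_2,a_2,b_2,r_3$, and $Q$;
- if switch 2 is open, take $P_1,P_3,P_4,Q$;
- if switches 3 and 4 are open, take $P_1,P_3,P_5,P_6$.

Concatenate these paths through all layers, and use the final edges $r_1r_3$ and $r_2r_4$.

"⇒": Suppose some layer is not passable. Its switches 1 and 2 are closed, and so is switch 3 or switch 4. Let $N$ consist of all earlier layers and the vertices $l_1,\dots,l_4,w_1,w_2,b_3$ of this layer.

If switch 3 is closed, put $X=\{a_1,a_2,a_3\}$. Otherwise add $a_3,w_3,w_4$ to $N$ and put $X=\{a_1,a_2,a_4\}$. By Table 1, every edge leaving $N$ ends in $X$. The set $Y$ of vertices outside $N\cup X$ contains $r_1,\dots,r_4$ of the last layer.

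Assume that $G$ is crossed. Both paths have their ends in $N$, so a path that meets $Y$ contains two vertices of $X$. Since $|X|=3$, at most one of the paths meets $Y$. In that path, replace any use of the final edges $r_1r_3$ and $r_2r_4$ by a walk along $r_1,r_2,r_3,r_4$. The two walks remain disjoint. Neither uses the added edge $l_1l_4$, because its ends belong to different walks.

Both walks now lie in a plane drawing inside a rectangle, with $l_1,l_2,l_3,l_4$ in this order on the boundary. By the Jordan curve theorem they must meet, a contradiction. □

Next we choose the tree so that each switch is controlled by one matrix entry. It is essential that we can prescribe, separately for each switch, whether the value 0 or the value 1 opens it.

**Theorem 5** *Let $\omega\in\{0,1\}^{4L}$ be indexed by the switches. In polynomial time one can construct a tree $F$ and matrices $(T|W(\xi))$, $\xi\in\{0,1\}^{4L}$, with $20L-1$ rows, such that:*

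*(a) each $\xi_e$ is a single entry of $W(\xi)$, and all other entries are constant;*

*(b) $(T|W(\xi))$ is the network matrix of Proposition 3 for the graph $G$ in which switch $e$ is open exactly when $\xi_e=\omega_e$.*

Proof: In each layer, put into $F$ the path

$$a_3,\,b_3,\,l_4,\,l_3,\,l_2,\,l_1,\,a_1,\,b_1,\,r_2,\,r_3,\,b_4,\,a_4,$$

the path $r_3,b_2,a_2$, and the edges $r_1r_2$ and $r_3r_4$. These form a tree on the sixteen vertices other than the $w_j$, and this tree contains all four edges $a_jb_j$.

Attach each $w_j$ as a leaf by an edge that is not a switch. If the value of $\omega$ for switch $j$ is 1, use $w_ja_j$. If it is 0, use $w_1a_2$, $w_2l_3$, $w_3a_4$ or $w_4a_3$, for $j=1,2,3,4$ respectively. The tree path from $w_j$ to the edge $a_jb_j$ reaches $a_j$ first in the former case, and $b_j$ first in the latter. Join consecutive layers by their edge $r_1l_1$. This completes a spanning tree $F$ that contains no switch.

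Orient each switch away from $w_j$. Orient $a_jb_j$ from the end nearer to $w_j$ in $F$ to the farther end. Orient $(l_1,l_2)$ and $(l_3,l_4)$ in the first layer as required, and all other edges arbitrarily.

The two possible columns of switch $j$ differ only in the row of $a_jb_j$. That entry is 0 when the switch ends at the nearer vertex, and 1 when it ends at the farther one. By the choice of the leaf edge, the switch ends at $b_j$ exactly when the entry equals its value of $\omega$. No other column depends on the position of the switch. □

A first consequence is that Theorem 4 cannot be replaced by a test on a predetermined proper subset of the scenarios, or on a small sample.

**Example 2** *Let $n\ge1$ and $\omega\in\{0,1\}^n$. Take $n$ layers. In layer $i$, let switch 1 be opened by the value $\omega_i$ of an independent fair $0/1$ entry, and fix the other switches closed. Of the $2^n$ scenarios, only $\omega$ is crossed. Thus $B$ is not TU, but it becomes TU when this one scenario is deleted. A sample of $M$ scenarios has a TU extensive form with probability at least $1-M2^{-n}$.*

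We can now prove the main result. The reduction uses pairs of switches that cannot both be open, an idea familiar from paths with forbidden pairs [5].

**Theorem 6** *Fix a nonempty $S\subseteq\{0,1\}^t$, and consider the problem of deciding whether the matrix $B$ of an $S$-program is TU.*

*(a) If $S$ is the Cartesian product of its coordinate projections, the problem is solvable in polynomial time.*

*(b) Otherwise it is coNP-complete. It remains coNP-hard when $n_1=2$, the matrix $T$ consists of two fixed unit columns, and every scenario matrix is a network matrix.*

Proof: Part (a) is Theorem 4 with $q=1$. Membership in coNP follows from Corollary 3 and Theorem 1. For hardness we reduce from 3-SAT.

*A forbidden pair inside $S$.* Choose $\bar s\notin S$ in the product of the projections of $S$. Let $C$ be a minimal set of coordinates such that no member of $S$ agrees with $\bar s$ on $C$. Then $|C|\ge2$, and we may assume $1,2\in C$. By minimality, $S$ has a member that agrees with $\bar s$ on $C\setminus\{2\}$, and a member that agrees with $\bar s$ on $C\setminus\{1\}$.

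Each group will control $t$ switches, with coordinate $i$ opening its switch when it equals $\bar s_i$. Theorem 5 permits this, with nominal value 1 for every random entry. Switches that belong to no group are fixed open or closed. We use two kinds of auxiliary layers.

- To *force* a switch, make it switch 1 of a new layer whose other switches are closed.
- To *discard* a switch, make it switch 1 of a new layer whose other switches are open.

In every group, force the switches of $C\setminus\{1,2\}$ and discard those outside $C$. Call the two remaining switches a *pair*. If the forcing layers are passable, the two switches of a pair are not both open. Conversely, either one can be opened, with the other closed, while these layers stay passable.

*Encoding a formula.* For each variable $z$ create a pair $(\sigma_z,\sigma_{\bar z})$. Call $\sigma_\ell$ a *copy* of the literal $\ell$.

Given a copy $\sigma$ of $\ell$ that has not yet been placed in a layer, we obtain two further copies as follows. Create two new pairs $(\alpha,\alpha')$ and $(\beta,\beta')$. Add a layer in which switch 1 is $\sigma$, switch 2 is closed, and switches 3 and 4 are $\alpha$ and $\beta$. The switches $\alpha'$ and $\beta'$ are new, unplaced copies of $\ell$.

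Repeat this until there is one unplaced copy for each occurrence of each literal. Discard $\sigma_\ell$ if $\ell$ does not occur. For each clause, add a layer whose switches 1, 2 and 3 are the copies for its three occurrences, and whose switch 4 is open. For fixed $S$, the numbers of groups and layers are linear in the number of variables and clauses.

*Correctness.* Suppose that all layers are passable in some scenario. If a copy $\alpha'$ or $\beta'$ is open, then $\alpha$ or $\beta$ is closed, so the copy $\sigma$ from which it was obtained is open. By induction, if any copy of $\ell$ is open, then so is $\sigma_\ell$. Each clause has an open copy, and $\sigma_z$ and $\sigma_{\bar z}$ are never both open. Hence the formula is satisfiable.

Conversely, given a satisfying assignment, open all copies of true literals and close all copies of false literals. Give $\alpha$ and $\beta$ the positions opposite to those of $\alpha'$ and $\beta'$. Each pair then has exactly one open switch, so some scenario realizes these positions with all forced switches open. In this scenario every layer is passable.

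Since $K\ge2$, Propositions 3 and 4 show that $B$ is TU exactly when the formula is unsatisfiable. □

Part (b) applies to $S=\{00,11\}$. It also applies to the even-weight vectors of any fixed length $t\ge2$, for which the uniform distribution makes any $t-1$ of the random entries independent. The number of first-stage variables cannot be lowered: by Corollary 3, if $n_1=1$ and all scenario matrices are TU, then $B$ is TU.

**Corollary 4** *Suppose that $S$ is not a Cartesian product.*

*(a) Unless NP = coNP, no condition with certificates verifiable in polynomial time is necessary and sufficient for an $S$-program to be TU.*

*(b) Under the Exponential Time Hypothesis, no algorithm decides whether an $S$-program with $n$ groups is TU in time $2^{o(n)}$ times a polynomial in the input size.*

Proof: A condition as in (a) would place a coNP-complete problem in NP. For (b), the hypothesis implies that 3-SAT cannot be solved in time subexponential in the number of variables plus clauses [9]. In our reduction, $n$ is linear in that number. □

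The bound in (b) is tight up to the constant in the exponent. Theorem 4 with $q=|S|^n$ takes time $2^{O(n)}$ times a polynomial, even in the presence of any number of further independent entries.

Independence of whole columns is also insufficient.

**Corollary 5** *Recognition is coNP-complete when the columns of $W$ are independent and each has at most two realizations. Hardness holds under the restrictions of Theorem 6(b).*

Proof: Use the reduction for $S=\{01,10\}$ and $\bar s=11$. A closed switch is parallel to a fixed edge, so deleting it does not affect whether $G$ is crossed. Replace the two columns of each pair by one random column, which is the open arc of either the first or the second switch. Propositions 3 and 4 apply as before, and Corollary 3 gives membership in coNP. □

## 5. Conclusions

When the matrix entries are independent, the sufficient conditions of [10] can be replaced by an exact polynomial-time test, although the extensive form is exponentially large. Among $S$-programs, this is the full extent of the possible improvement unless P = NP. Every support that is not a product makes recognition coNP-complete, already for network flow scenarios linked by two first-stage variables.

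Two questions lie outside this classification. We have not classified dependent groups in which an entry can take both signs. Also, Theorem 6 allows the entries of a group to be placed anywhere, and the two columns in Corollary 5 may differ in many entries. For independent columns with two realizations each, a difference in one entry is covered by Theorem 4. We do not know the complexity when the realizations differ in two entries.

## References

[1] J. R. Birge, M. A. H. Dempster, H. I. Gassmann, E. A. Gunn, A. J. King, and S. W. Wallace. A standard input format for multiperiod stochastic linear programs. *COAL Newsletter*, 17:1–19, 1987.

[2] M. Conforti and M. R. Rao. Structural properties and recognition of restricted and strongly unimodular matrices. *Mathematical Programming*, 38:17–27, 1987.

[3] G. E. Coxson. The P-matrix problem is co-NP-complete. *Mathematical Programming*, 64:173–178, 1994.

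[4] Y. Crama, P. L. Hammer, and T. Ibaraki. Strong unimodularity for matrices and hypergraphs. *Discrete Applied Mathematics*, 15:221–239, 1986.

[5] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3):227–231, 1976.

[6] F. Granot and A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3):471–497, 1985.

[7] I. Heller. On linear systems with integral valued solutions. *Pacific Journal of Mathematics*, 7:1351–1364, 1957.

[8] A. J. Hoffman and J. B. Kruskal. Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, 1956.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

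[10] N. Kong, A. J. Schaefer, and S. Ahmed. Totally unimodular stochastic programs. *Mathematical Programming*, 138:1–13, 2013. Statement numbers refer to the preprint, Optimization Online, 2006.

[11] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems*, 6:1–9, 1993.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[13] P. D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[14] P. D. Seymour. Disjoint paths in graphs. *Discrete Mathematics*, 29:293–309, 1980.

[15] R. Sun, O. V. Shylo, and A. J. Schaefer. Totally unimodular multistage stochastic programs. *Operations Research Letters*, 43(1):29–33, 2015.

[16] C. Thomassen. 2-linked graphs. *European Journal of Combinatorics*, 1:371–378, 1980.

[17] K. Truemper. A decomposition theory for matroids. V. Testing of matrix total unimodularity. *Journal of Combinatorial Theory, Series B*, 49:241–281, 1990.

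[18] M. Yannakakis. On a class of totally unimodular matrices. *Mathematics of Operations Research*, 10(2):280–304, 1985.
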